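# Honest Online Inference With and Without Hessian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Newton methods are often preferred to stochastic gradient descent for inference on ill-conditioned problems. Yet both can attain the optimal limiting covariance $\Omega^\star$, so pointwise asymptotics assign their best confidence intervals the same length. We show that the two classes separate once intervals must be *honest*, that is, asymptotically valid uniformly over smooth convex problems, with no assumed curvature lower bound or modulus of continuity of the Hessian. With one Hessian sketch per sample, an online Newton procedure with a batch-free covariance estimator is honest and has exactly the efficient length at every regular problem. With one gradient per sample, the shortest honest interval is governed by a different matrix $\Omega^\sharp$. It is obtained by replacing each ratio $\lambda_k/\lambda_{k-1}$ of eigenvalues of the Hessian-whitened noise covariance by its $k$-th root. We prove a lower bound for all adaptive first-order procedures under Gaussian noise, and give an online procedure that matches it up to a factor depending only on the dimension $d$ and the confidence level. For $d\ge2$, the loss in the worst direction lies between $\kappa^{1/4}$ and $\kappa^{(1-1/d)/2}$, where $\kappa$ is the condition number of the Hessian relative to the noise.

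## 1 Introduction

We study inference for a linear functional $w^Tx^\star$ of a solution of the convex stochastic program
$$
\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x;\xi)], \tag{1}
$$
from a stream of $n$ independent samples. Write $B^\star=\nabla^2F(x^\star)$ and $\Sigma^\star=\operatorname{Cov}(\nabla f(x^\star;\xi))$. Under regularity conditions, the offline $M$-estimator has limiting covariance
$$
\Omega^\star=(B^\star)^{-1}\Sigma^\star(B^\star)^{-1},
$$
which is optimal in the sense of Hájek and Le Cam (Duchi and Ruan, 2021). The associated Wald interval at level $1-q$ has length $2z_{1-q/2}\sqrt{w^T\Omega^\star w/n}$.

Averaged stochastic gradient descent (SGD) has the same limiting covariance (Polyak and Juditsky, 1992). Its iterates suffice to form intervals, through batch means (Chen et al., 2020; Zhu et al., 2023) or random scaling (Lee et al., 2022). A parallel literature uses Hessian information. Na and Mahoney (2025) proved asymptotic normality for sketched Newton methods, and Kuang, Anitescu and Na (2025) gave a consistent, batch-free covariance estimator for them. Later work added acceleration (Wang, Du and Na, 2026) and removed the efficiency loss caused by sketching (Wang, Ye and Na, 2026).

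Kuang et al. (2025) argue that Hessian information makes inference more reliable under ill-conditioning, and they ask for lower bounds and further evidence of its advantages. The evidence so far concerns the rate at which the covariance can be estimated; see Belomestny et al. (2026) for lower bounds along an SGD trajectory. That rate does not affect the leading-order length of an interval. A basic question therefore remains: *can Hessian information give shorter valid intervals than every first-order procedure?*

We show that it can, when validity is required uniformly over problems, and we determine by how much.

**(a)** One column of each sample Hessian suffices for an honest interval with exactly the Wald length (Theorem 4.1).

**(b)** Every honest first-order interval has length at least of order $\sqrt{w^T\Omega^\sharp w/n}$, for an explicit matrix $\Omega^\sharp\succeq\Omega^\star$ (Theorem 4.3). This holds at every regular objective with additive Gaussian noise, for any query strategy, memory and running time.

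**(c)** An online first-order procedure attains that order at every regular problem (Theorem 4.7).

For example, take $F(x)=(x_1^2+x_2^2/\kappa)/2$ with $\kappa\ge1$ and standard Gaussian gradient noise. The coordinates are decoupled, and the Wald interval for $x_1^\star$ has length of order $n^{-1/2}$ for every $\kappa$. The shortest honest first-order interval has length of order $\kappa^{1/4}n^{-1/2}$.

| Procedure | Information per sample | Length | Honest |
|---|---|---|---|
| SGD, batch means | gradient | Wald | no, for $d\ge2$ (Corollary 4.4) |
| SGD, random scaling | gradient | random multiple of Wald | no, for $d\ge2$ (Corollary 4.4) |
| Kuang et al. (2025) | gradient and Hessian | order $n^{-\beta/2}$, $\beta<1$ | pointwise guarantee only |
| Algorithm 2 | gradient | order $\sqrt{w^T\Omega^\sharp w/n}$, optimal | yes |
| Algorithm 1 | gradient and one Hessian column | Wald | yes |

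*Table 1: Online confidence intervals for $w^Tx^\star$.*

**Structure of the paper:** Section 2 describes the Newton procedure, and Section 3 states the assumptions. Section 4 contains the results and compares them with earlier work. Examples and conclusions follow in Sections 5 and 6. Proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the $j$-th basis vector, and $|C|$ for the length of an interval. The dimension $d$, a unit vector $w$, and $q\in(0,1/8]$ are fixed. Positive constants $c_d,C_d$ depend only on $d$ and may change between lines. We set $L=\log n$.

## 2 Online Newton Method with a Curvature Check

A *first-order procedure* makes at most $n$ queries. At each query it chooses a point $x$, using its past observations and its own randomness, and observes $\nabla f(x;\xi)$ for a fresh sample $\xi$. It then returns an interval $C_n$. A *sketched second-order procedure* also chooses an index $j$ and observes the Kaczmarz sketch $\nabla^2f(x;\xi)e_j$.

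A Wald interval is justified when $\nabla F$ is nearly affine on the region where $x^\star$ may lie. The following procedure tests this property with the same samples that it uses for estimation. Let
$$
r=L^3/\sqrt n,\qquad n_1=\lfloor n/L\rfloor,\qquad m=\lfloor n/2\rfloor-n_1 .
$$
Both of our algorithms return $\mathbb R$ when $n$ is too small to carry out their steps.

**Algorithm 1 (Newton inference with a curvature check).**

1. Starting from $0$, take $n_1$ SGD steps with stepsize $L^3/n$. Call the last iterate $\tilde x$.
2. At $\tilde x$, average $\lfloor n_1/d\rfloor$ samples of each Hessian column, and symmetrize to obtain $B$. Return $\mathbb R$ unless $\|\tilde x\|\le L$ and $L^{-1}I\preceq B\preceq LI$.
3. For $i=1,\dots,m$, independently draw $x_i$ uniformly from $\mathbb B=\{x:\|x-\tilde x\|\le r\}$ and $j_i$ uniformly from $\{1,\dots,d\}$. Query $(x_i,j_i)$ twice, obtaining gradients $g_i,g_i'$ and sketches $h_i,h_i'$. Set
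$$
N_i=x_i-B^{-1}\frac{g_i+g_i'}2,\qquad T_i=d\,(h_i-Be_{j_i})^T(h_i'-Be_{j_i}).
$$
4. Let $\hat x$ and $\hat\Xi$ be the sample mean and sample covariance of the $N_i$, and let $\bar T$ be the mean of the $T_i$.
5. If $\bar T\le n^{-1/4}$ and $\|\hat x-\tilde x\|\le r/4$, return
$$
C_n=\Big[w^T\hat x\pm z_{1-q/2}\sqrt{(w^T\hat\Xi w+1/L)/m}\Big].
$$
Otherwise return $\mathbb R$.

The $N_i$ are Newton iterates started from randomly perturbed points. As in Kuang et al. (2025), their covariance is estimated without batching. The scalar $\bar T$ estimates the mean squared distance between $\nabla^2F$ and $B$ over $\mathbb B$. All statistics are computed from running sums. Apart from one inversion of $B$, the memory and the time per sample are $O(d^2)$.

## 3 Assumptions and Honest Coverage

### 3.1 Assumptions

The first assumption defines the class on which coverage is required.

**Assumption 3.1 (the class $\mathcal P(\Upsilon)$).** The function $F$ is convex, twice continuously differentiable, and attains its minimum. For every $x$, the sample gradient and Hessian are unbiased, and
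$$
\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^4\le\Upsilon^4(1+\|x\|)^4,\qquad \mathbb E\|\nabla^2f(x;\xi)\|_F^2\le\Upsilon^2 .
$$

The second describes the problems at which we measure length.

**Assumption 3.2 (regular problems).** The problem belongs to $\mathcal P(\Upsilon)$ for some $\Upsilon$. The matrices $B^\star$ and $\Sigma^\star$ are positive definite, $\nabla^2F$ is Lipschitz near $x^\star$, and $x\mapsto\operatorname{Cov}(\nabla f(x;\xi))$ is continuous at $x^\star$.

The usual linear and logistic regression models with nondegenerate Gaussian covariates are regular.

### 3.2 Honest coverage

We use the standard notion of Li (1989).

**Definition 3.3.** A procedure is *honest* if, for every $\Upsilon<\infty$,
$$
\liminf_{n\to\infty}\ \inf_{\mathcal P(\Upsilon)}\ \mathbb P\big(w^Tx^\star\in C_n\text{ for every minimizer }x^\star\big)\ge1-q .
$$

The sample size at which an honest interval can be trusted does not depend on the curvature at $x^\star$, or on how fast the Hessian varies. Our procedures are not given $\Upsilon$.

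## 4 Length of Honest Confidence Intervals

### 4.1 Efficiency with Hessian sketches

**Theorem 4.1.** Algorithm 1 is honest. At every regular problem,
$$
\sqrt n(\hat x-x^\star)\xrightarrow{d}\mathcal N(0,\Omega^\star),\qquad \sqrt n\,|C_n|\xrightarrow{p}2z_{1-q/2}\sqrt{w^T\Omega^\star w}.
$$

### 4.2 The first-order covariance matrix and the lower bound

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $(B^\star)^{-1}\Sigma^\star$, and let $\kappa=\lambda_1/\lambda_d$. For isotropic noise, $\kappa$ is the condition number of $B^\star$. Choose $P$ with
$$
P^TB^\star P=I,\qquad P^T\Sigma^\star P=\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_d), \tag{2}
$$
so that $\Omega^\star=P\Lambda P^T$.

**Definition 4.2.** The *first-order covariance matrix* is $\Omega^\sharp=P\operatorname{diag}(\lambda_1^\sharp,\dots,\lambda_d^\sharp)P^T$, where
$$
\lambda_1^\sharp=\lambda_1,\qquad \frac{\lambda_k^\sharp}{\lambda_{k-1}^\sharp}=\Big(\frac{\lambda_k}{\lambda_{k-1}}\Big)^{1/k}\quad(k\ge2). \tag{3}
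$$

Explicitly,
$$
\lambda_k^\sharp=\lambda_1^{1/2}\lambda_2^{1/6}\lambda_3^{1/12}\cdots\lambda_{k-1}^{1/(k(k-1))}\cdot\lambda_k^{1/k}.
$$
Lemma A.1 shows that $\Omega^\sharp$ does not depend on the choice of $P$, that $\Omega^\sharp\succeq\Omega^\star$, and that for $d\ge2$,
$$
\kappa^{1/4}\le\max_{u\ne0}\sqrt{\frac{u^T\Omega^\sharp u}{u^T\Omega^\star u}}\le\kappa^{(1-1/d)/2}. \tag{4}
$$

**Theorem 4.3 (lower bound).** Consider any regular problem of the form $f(x;\xi)=F(x)+\xi^Tx$ with $\xi\sim\mathcal N(0,\Sigma^\star)$. Every honest first-order procedure satisfies
$$
\liminf_{n\to\infty}\mathbb P\big(\sqrt n\,|C_n|\ge\ell\big)\ge\tfrac12
$$
at this problem, for each of the following values:

(a) $\ell=c_d\sqrt{w^T\Omega^\sharp w}$;

(b) $\ell=\frac1{27}\sqrt{d\,\lambda_d\,w^T(B^\star)^{-1}w}$.

The procedure may be designed with full knowledge of this particular $F$ and $\Sigma^\star$. Part (a) gives the effect of conditioning. Part (b) shows that a loss of order $\sqrt d$ remains when $\kappa=1$.

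**Corollary 4.4.** Let $d\ge2$. Suppose that for a first-order procedure, $\sqrt n|C_n|/\sqrt{w^T\Omega^\star w}$ has the same finite limit in distribution at every strongly convex quadratic with standard Gaussian noise. Then the procedure is not honest.

This covers batch means and random scaling, even after their intervals are widened by any fixed factor.

**Remark 4.5 (scope of the lower bound).** Part (a) uses honesty only over objectives $F'$ with the same Gaussian noise and
$$
\tfrac13\nabla^2F\preceq\nabla^2F'\preceq\nabla^2F+C_d\Sigma^\star/\lambda_d. \tag{5}
$$
For isotropic noise, the last term is $C_d\|B^\star\|I$. Knowing the strong convexity and smoothness constants up to a factor $C_d$ therefore does not help.

The Hessians of these objectives have Lipschitz constants of order $\sqrt n$. The theorem does not apply if a fixed bound on that constant is assumed. Nor does it cover methods that evaluate several gradients of one sample, such as the online bootstrap, since gradient differences carry Hessian information.

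The exponents in (3) come from the identity
$$
\frac{\lambda_k}{\lambda_k^\sharp}\prod_{i<k}\frac{\lambda_i^\sharp}{\lambda_k^\sharp}=1. \tag{6}
$$
To interpret it, use the coordinates given by (2). Moving the minimizer by $\sqrt{\lambda_k^\sharp/n}$ in coordinate $k$ requires a valley of depth $\lambda_k^\sharp/n$. Such a valley can be hidden in a slab whose relative width in each noisier coordinate $i<k$ is $\lambda_k^\sharp/\lambda_i^\sharp$. The product in (6) counts the slabs that must be searched. Searching one slab takes a fraction $\lambda_k/\lambda_k^\sharp$ of the samples, so the whole search just exhausts the budget.

### 4.3 A matching first-order procedure

The upper bound carries out this search. It rests on a finite list of inequalities that confines the minimizers of a convex function.

Given $\delta_1\ge\dots\ge\delta_d>0$, put $c=1/(200d^2)$. Let $\Gamma_k\subset[-1,1]^{k-1}$ be the coarsest equispaced product grid whose mesh in coordinate $i$ is at most $c\delta_k/\delta_i$. The set $\Gamma_1$ consists of the empty tuple. Let $G$ be the coarsest equispaced grid in $[-1,1]$ with mesh at most $c$, and put $S_k=\{-1,1\}\times G^{d-k}$. All grids include their endpoints.

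**Lemma 4.6 (localization).** Let $\Phi:\mathbb R^d\to\mathbb R$ be convex. Suppose that for every $k\le d$ and $u\in\Gamma_k$,
$$
\begin{aligned}
\Phi(u,s)-\Phi(u,0)&\le3d\,\delta_k&&\text{for }s\in\{-2,2\}^{d-k+1},\\
\Phi(u,s)-\Phi(u,0)&\ge\delta_k/4&&\text{for }s\in S_k.
\end{aligned}\tag{7}
$$
Then every minimizer of $\Phi$ lies in $[-1,1]^d$.

Let $A=C_d/q$, with $C_d$ sufficiently large.

**Algorithm 2 (honest first-order inference).**

1. Compute $\tilde x$ as in Algorithm 1.
2. Average $\lfloor n/(8d)\rfloor$ gradients at each of the points $\tilde x\pm n^{-1/4}e_j$. Form central difference quotients and symmetrize to obtain $B$.
3. Draw $\lfloor n/4\rfloor$ gradients at $\tilde x$, with mean $\bar g$ and sample covariance $\hat\Sigma$. Return $\mathbb R$ unless the eigenvalues of $B$ and $\hat\Sigma$ lie in $[1/L,L]$ and $\hat x=\tilde x-B^{-1}\bar g$ satisfies $\|\hat x\|\le L$.
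4. Compute $\hat P,\hat\lambda_k,\hat\lambda_k^\sharp$ from $(B,\hat\Sigma)$ as in (2) and (3). Set
$$
\delta_k=A^2\hat\lambda_k^\sharp,\qquad x(t)=\hat x+n^{-1/2}\hat P\operatorname{diag}(\sqrt{\delta_1},\dots,\sqrt{\delta_d})\,t,\qquad\Phi(t)=nF(x(t)).
$$
5. Test the inequalities (7) one after another, as described below. If all are confirmed within a total of $n/4$ queries, return $C_n=\{w^Tx(t):t\in[-1,1]^d\}$. Otherwise return $\mathbb R$.

To test the inequality indexed by $(k,u,s)$, let $p=x(u,0)$ and $p'=x(u,s)$. With $U$ uniform on $[0,1]$, one query yields
$$
Y=n\,(p'-p)^T\nabla f\big(p+U(p'-p);\xi\big),\qquad\mathbb EY=\Phi(u,s)-\Phi(u,0).
$$
Put $Z=3d\delta_k-Y$ for the first line of (7), and $Z=Y-\delta_k/4$ for the second. The inequality holds exactly when $\mathbb EZ\ge0$. Set
$$
V_k=5d\,n\,\delta_k\hat\lambda_k,\qquad\Delta_k=\delta_k/8 .
$$
First draw $\lceil\sqrt n\rceil$ copies of $Z$. The test fails if their sample variance exceeds $V_k$. Otherwise draw fresh copies $Z_1,Z_2,\dots$, and confirm the inequality as soon as
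$$
\sum_{i\le j}(Z_i-\Delta_k/2)>\frac{4V_k}{q\Delta_k}. \tag{8}
$$
Because the tests run sequentially, the memory and the time per sample are again $O(d^2)$.

**Theorem 4.7 (upper bound).** Algorithm 2 is honest. At every regular problem,
$$
\liminf_{n\to\infty}\mathbb P\Big(\sqrt n\,|C_n|\le\frac{C_d}{q}\sqrt{w^T\Omega^\sharp w}\Big)\ge1-q .
$$

Theorems 4.3(a) and 4.7 agree in their dependence on $n$, $w$, $B^\star$ and $\Sigma^\star$, with no logarithmic gap.

### 4.4 Comparison with existing studies

• **Online covariance estimation.** The results of Chen et al. (2020), Zhu et al. (2023), Kuang et al. (2025) and Belomestny et al. (2026) describe how well a given limiting covariance can be estimated. Our results show that, for first-order methods, $\Omega^\star$ does not determine the honest length even when it is known exactly.

• **Local minimax theory.** Zhu et al. (2016) measure the difficulty of a convex function against its hardest single alternative. At a regular function, their linear perturbations give a lower bound on the scale of $\Omega^\star$. Honesty requires protection against many alternatives at once, each visible at different query points, and this produces $\Omega^\sharp$. Foster et al. (2019) separate gradient access from full access to the samples for a different task, finding a small gradient, where the gap is logarithmic.

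• **Adaptive confidence intervals.** We measure length on a small class and require coverage on a large one, following Low (1997) and Cai and Low (2004). Cai, Chen and Zhu (2024) treat the minimizer of a univariate convex function observed through noisy values. Takatsu and Kuchibhotla (2025) construct honest offline sets for $M$-estimation. Aolaritei and Jordan (2025) give anytime-valid bounds on the suboptimality of SGD. To our knowledge, neither $\Omega^\sharp$ nor a separation in interval length between first- and second-order procedures appears in earlier work.

• **Techniques.** Algorithm 1 combines Le Cam's one-step estimator with a pretest, in the spirit of two-step identification-robust inference (Andrews, 2018). Hiding an alternative at a random location is standard in bandit lower bounds (Auer et al., 2002). Algorithm 2 avoids a union bound through the intersection–union principle (Berger, 1982). The main new ingredients are the nested perturbation (11) and its counterpart, Lemma 4.6.

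## 5 Examples

We evaluate the bounds under additive Gaussian noise. By *loss* we mean the ratio of the optimal honest first-order length to the Wald length. In the first three examples, it is given up to factors depending on $d$ and $q$.

**One flat direction.** Let $\Sigma^\star=I$ and $B^\star=\operatorname{diag}(1,\dots,1,1/\kappa)$. Each of the first $d-1$ coordinates has loss $\kappa^{1/4}$, the lower end of (4).

**Equi-correlation.** Let $\Sigma^\star=I$ and $B^\star=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0<\rho<1$. Then $\kappa=1+d\rho/(1-\rho)$. The average of the coordinates has loss $\kappa^{(1-1/d)/2}$, the upper end of (4).

**Three scales.** For $d=3$, the worst loss is $(\lambda_1/\lambda_2)^{1/4}(\lambda_2/\lambda_3)^{1/3}$. It therefore depends on the whole spectrum, and not only on $\kappa$.

**Noise proportional to curvature.** If $\Sigma^\star$ is a multiple of $B^\star$, then $\Omega^\sharp=\Omega^\star$. By Theorem 4.3(b), the loss is still at least of order $\sqrt d$ in every direction.

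In all four cases, Algorithm 1 has asymptotically no loss.

## 6 Conclusion and Future Work

We have identified a sense in which second-order online inference is robust to ill-conditioning and first-order inference cannot be. With one Hessian sketch per sample, honest intervals have the efficient length. With gradients alone, their length is governed by $\Omega^\sharp$.

Our theory is asymptotic in fixed dimension. The constants $c_d$ and $C_d$ are far apart, the sample size required by our analysis grows quickly with $d$, and we have not tuned or tested the algorithms numerically. It would be valuable to find the sharp joint dependence on $d$ and the spectrum, to extend the lower bound beyond Gaussian noise, and to return informative intervals when the checks fail.

## Appendix A. Preparation Lemmas

Besides standard probability inequalities, we use three published results.

- **Morrey's inequality** (Gilbarg and Trudinger, 2001, Lemmas 7.12 and 7.16). If a $C^1$ map $E$ into $\mathbb R^d$ has mean zero over a ball $\mathbb B\subset\mathbb R^d$ of radius $r$, then
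$$
\sup_{\mathbb B}\|E\|\le C_d\,r\big(\operatorname{avg}_{\mathbb B}\|\nabla E\|_F^{2d}\big)^{1/(2d)}.
$$
- **Dubins and Savage (1965).** If the $X_i$ are i.i.d. with mean zero and variance $\sigma^2$, then for $a,b>0$,
$$
\mathbb P\Big(\exists j:\ \sum_{i\le j}X_i\ge b+aj\sigma^2\Big)\le\frac1{1+ab}.
$$
- **Lorden (1970), with Wald's identity.** If the $X_i$ are i.i.d. with mean $\nu>0$ and variance $\sigma^2$, the first time their sum exceeds $b\ge0$ has expectation at most $b/\nu+\sigma^2/\nu^2+1$.

**Lemma A.1.** The sequence $\lambda_k^\sharp$ is nonincreasing, and $\lambda_k^\sharp/\lambda_k$ is nondecreasing and at least one. Relations (4) and (6) hold. The matrix $\Omega^\sharp$ is a well-defined, continuous function of the positive definite pair $(B^\star,\Sigma^\star)$.

**Lemma A.2.** At a regular problem, $\|\tilde x-x^\star\|=O_p(\sqrt{L^3/n})$.

**Lemma A.3.** In the setting of Theorem 4.3, let $v=P^Tw$. Let $\varphi$ be smooth and constant outside a ball, with $\nabla^2\varphi\succeq-(1-\epsilon)I$ for some $\epsilon\in(0,1)$. Let $\zeta(y)$ be the minimizer of $z\mapsto\|z\|^2/2+\varphi(z-y)$. Suppose that a random vector $y$, with values in a bounded set $\mathcal Y$, satisfies
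$$
\sup_z\ \mathbb E_y\|\Lambda^{-1/2}\nabla\varphi(z-y)\|^2\le\tfrac14,\qquad \inf_{y\in\mathcal Y}|v^T\zeta(y)|>\ell. \tag{9}
$$
Then every honest first-order procedure satisfies $\liminf_n\mathbb P(\sqrt n|C_n|\ge\ell)\ge1/2$.

## Appendix B. Proofs of Preparation Lemmas

### B.1 Proof of Lemma A.1

The monotonicity claims follow from (3), since $a\le a^{1/k}\le1$ for $a\in(0,1]$. Identity (6) is equivalent to $(\lambda_k^\sharp)^k=\lambda_k\prod_{i<k}\lambda_i^\sharp$. This follows by induction from $(\lambda_k^\sharp)^k=(\lambda_{k-1}^\sharp)^k\lambda_k/\lambda_{k-1}$.

The square of the maximum in (4) equals
$$
\frac{\lambda_d^\sharp}{\lambda_d}=\prod_{k=2}^d\Big(\frac{\lambda_{k-1}}{\lambda_k}\Big)^{1-1/k},
$$
which lies between $\kappa^{1/2}$ and $\kappa^{1-1/d}$.

Two choices of $P$ differ by an orthogonal matrix that commutes with $\Lambda$. Equal $\lambda_k$ have equal $\lambda_k^\sharp$, so this matrix also commutes with $\operatorname{diag}(\lambda_k^\sharp)$. Hence $\Omega^\sharp$ is well defined. Along a sequence of pairs converging to $(B^\star,\Sigma^\star)$, the eigenvalues converge and the matrices $P$ are bounded. Every limit point of these matrices satisfies (2), which gives continuity. ∎

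### B.2 Proof of Lemma A.2

Let $\alpha=L^3/n$ and $W_t=\|x_t-x^\star\|^2$ along the SGD run. Since $\|\nabla F(x)\|\le\Upsilon\|x-x^\star\|$, there is a problem-dependent constant $C$ such that
$$
\mathbb E[W_{t+1}\mid x_0,\dots,x_t]\le W_t-2\alpha\nabla F(x_t)^T(x_t-x^\star)+C\alpha^2(1+W_t).
$$
By convexity, $(1+W_t)(1+C\alpha^2)^{-t}$ is a nonnegative supermartingale. As $n_1\alpha^2\to0$, we get
$$
\mathbb P\big(\max_{t\le n_1}W_t>K\big)\le2(1+W_0)/K
$$
for large $n$.

Positive definiteness of $B^\star$ and monotonicity of $\nabla F$ give a constant $\gamma_K>0$ with $\nabla F(x)^T(x-x^\star)\ge\gamma_K\|x-x^\star\|^2$ whenever $\|x-x^\star\|^2\le K$. Thus $b_t=\mathbb E[W_t\mathbf 1\{\max_{s\le t}W_s\le K\}]$ satisfies $b_{t+1}\le(1-\gamma_K\alpha)b_t+C\alpha^2$ for large $n$. Since $\alpha n_1\sim L^2$,
$$
b_{n_1}\le W_0e^{-\gamma_K\alpha n_1}+C\alpha/\gamma_K=O(\alpha).
$$
As $K$ is arbitrary, $W_{n_1}=O_p(\alpha)$. ∎

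### B.3 Proof of Lemma A.3

Put $z(x)=\sqrt nP^{-1}(x-x^\star)$, and define
$$
F_y(x)=F(x)+n^{-1}\varphi(z(x)-y),\qquad f_y(x;\xi)=F_y(x)+\xi^Tx .
$$

**The alternatives belong to one class.** The difference $\nabla^2F_y-\nabla^2F=P^{-T}\nabla^2\varphi\,P^{-1}$ is bounded uniformly in $n$ and $y$, and it is at least $-(1-\epsilon)B^\star$. It vanishes outside a ball of radius $O(n^{-1/2})$ around $x^\star$. On that ball, $\nabla^2F\to B^\star$ uniformly. For large $n$, all the $F_y$ are therefore convex, and all these problems belong to a single class $\mathcal P(\Upsilon')$.

**Their minimizers.** View $nF_y$ as a function of $z$. On every fixed ball, its Hessian is eventually at least $(\epsilon/2)I$. The points $\zeta(y)=-\nabla\varphi(\zeta(y)-y)$ are bounded, and the gradient of $nF_y$ at $\zeta(y)$ is $O(n^{-1/2})$, uniformly in $y$. Hence $F_y$ has a unique minimizer $x_y^\star$, and $z(x_y^\star)-\zeta(y)\to0$ uniformly. By (9), for large $n$,
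$$
\sqrt n\,|w^T(x_y^\star-x^\star)|\ge\ell\qquad\text{for all }y\in\mathcal Y .
$$

**One alternative is hard to detect.** Let $\mathbb P$ and $\mathbb P_y$ be the laws of the run under $F$ and $F_y$. We may assume that exactly $n$ queries $x_1,\dots,x_n$ are made. Since $(\Sigma^\star)^{-1}=P\Lambda^{-1}P^T$, the chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_y)=\frac1{2n}\sum_{t=1}^n\mathbb E_{\mathbb P}\big\|\Lambda^{-1/2}\nabla\varphi(z(x_t)-y)\big\|^2 .
$$
The law $\mathbb P$ does not depend on $y$. By (9), the average of this expression over $y$ is at most $1/8$. Pinsker's inequality then gives some $y_n\in\mathcal Y$ for which $\mathbb P$ and $\mathbb P_{y_n}$ are within $1/4$ in total variation.

By honesty, $C_n$ contains both $w^Tx^\star$ and $w^Tx_{y_n}^\star$ with $\mathbb P$-probability at least $1-2q-1/4-o(1)\ge1/2-o(1)$. ∎

## Appendix C. Proofs of Section 4

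In the proofs of honesty, all bounds are uniform over $\mathcal P(\Upsilon)$ and over the conditioning events. We write $\tilde O$ for bounds that hold up to a factor $CL^C$, with $C$ depending only on $d$, $q$ and $\Upsilon$.

### C.1 Proof of Theorem 4.1

**Part 1: Honesty.** Condition on Steps 1 and 2, and assume that Step 2 does not return $\mathbb R$. The pairs $(N_i,T_i)$ are then i.i.d. Define
$$
x^\circ=\mathbb EN_1=\tilde x-B^{-1}\operatorname{avg}_{\mathbb B}\nabla F,\qquad E(x)=\nabla F(x)-B(x-x^\circ).
$$
The map $E$ has mean zero over $\mathbb B$, and $\|\nabla E\|_F\le M:=\Upsilon+\sqrt dL$. Hence $\|E\|\le2rM=o(1)$ on $\mathbb B$. Writing $\varepsilon_i=(g_i+g_i')/2-\nabla F(x_i)$, we have
$$
N_i-x^\circ=-B^{-1}\big(E(x_i)+\varepsilon_i\big),\qquad\big(\mathbb E\|N_i-x^\circ\|^4\big)^{1/4}=O(L^2). \tag{10}
$$
The two sketches in a pair are independent given $(x_i,j_i)$, so
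$$
D:=\mathbb ET_1=\operatorname{avg}_{\mathbb B}\|\nabla E\|_F^2,\qquad\mathbb ET_1^2\le d^2(\Upsilon+L)^4 .
$$

If $D>2n^{-1/4}$, Chebyshev's inequality gives $\mathbb P(\bar T\le n^{-1/4})=\tilde O(n^{-1/2})$. If $\|x^\circ-\tilde x\|>r/2$, then (10) gives $\mathbb P(\|\hat x-\tilde x\|\le r/4)=O(L^{-2})$. In either case, $C_n=\mathbb R$ with probability $1-o(1)$.

It remains to treat the case $D\le2n^{-1/4}$ and $\|x^\circ-\tilde x\|\le r/2$. By Morrey's inequality,
$$
\sup_{\mathbb B}\|E\|\le C_d\,r\,M^{1-1/d}(2n^{-1/4})^{1/(2d)}=:\frac{\rho}{2L},\qquad\rho=\tilde O\big(n^{-1/2-1/(8d)}\big).
$$
For large $n$, the sphere $\|x-x^\circ\|=\rho$ lies in $\mathbb B$. On this sphere,
$$
\nabla F(x)^T(x-x^\circ)\ge\frac{\rho^2}L-\frac{\rho^2}{2L}>0 .
$$
By convexity, every minimizer of $F$ is within $\rho$ of $x^\circ$.

Let $\sigma^2=\operatorname{Var}(w^TN_1)=O(L^4)$. By (10), $|w^T\hat\Xi w-\sigma^2|\le1/(2L)$ with probability $1-o(1)$. On this event and for large $n$, the half-width of $C_n$ is at least
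$$
z_{1-q/2}\sqrt{\frac{\sigma^2+1/(2L)}m}\ \ge\ z_{1-q/2}\sqrt{\frac{\sigma^2+1/(4L)}m}+\rho ,
$$
because the two square roots differ by at least a constant multiple of $L^{-3}n^{-1/2}$. A failure to cover then implies
$$
\sqrt m\,|w^T(\hat x-x^\circ)|>z_{1-q/2}\sqrt{\sigma^2+1/(4L)} .
$$
If $\sigma^2\le n^{-1/6}$, this has probability $o(1)$ by Chebyshev's inequality. Otherwise it has probability at most $q+\tilde O(n^{-1/4})$, by the Berry–Esseen theorem and (10). This proves honesty.

**Part 2: Length.** At a regular problem, Lemma A.2 gives $\|\tilde x-x^\star\|=o_p(r)$. Together with the local Lipschitz property, this gives $\|B-B^\star\|=O_p(r)$. Step 2 therefore passes with probability tending to one. Moreover $D=O_p(r^2)$, so $\bar T=O_p(L^2n^{-1/2})$.

Since $\operatorname{avg}_{\mathbb B}\nabla F=B^\star(\tilde x-x^\star)+O_p(r^2)$, we have
$$
x^\circ-x^\star=(I-B^{-1}B^\star)(\tilde x-x^\star)+O_p(r^2)=o_p(n^{-1/2}).
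$$
By the identity in (10), the conditional covariance of $N_1$ converges in probability to $\Omega^\star/2$, and its conditional fourth central moment is $O_p(1)$. Lyapunov's central limit theorem and $2m/n\to1$ give $\sqrt n(\hat x-x^\star)\xrightarrow d\mathcal N(0,\Omega^\star)$. Chebyshev's inequality gives $\hat\Xi\xrightarrow p\Omega^\star/2$.

In particular, $\|\hat x-\tilde x\|=o_p(r)$. Both checks in Step 5 pass with probability tending to one, and the limit of the length follows. ∎

### C.2 Proof of Theorem 4.3

In each part we construct a Lipschitz function $\varphi_0$, and let $\varphi$ be its convolution with a smooth, compactly supported probability density. Convolution preserves the convexity of $\varphi_0+(1-\epsilon)\|\cdot\|^2/2$, and the result is still constant outside a ball. By Jensen's inequality, convolution also preserves the first bound in (9). We then apply Lemma A.3.

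**Part (a).** Let
$$
\theta=(8d)^{-d/2},\qquad a_k=\theta\sqrt{\lambda_k^\sharp},\qquad\psi(t)=1-(1-|t|)_+^2 .
$$
The function $\psi$ is $2$-Lipschitz and satisfies $\min(|t|,1)\le\psi(t)\le1$. The function $\psi(t)+t^2$ is even, convex, and at least $2|t|$. For a constant $M\ge a_1^2/a_d$ chosen below, define
$$
\varphi_0(z)=\tfrac14\max\Big\{a_1^2\psi\Big(\frac{z_1}{a_1}\Big),\ \dots,\ a_d^2\psi\Big(\frac{z_d}{a_d}\Big),\ a_1^2\psi\Big(\frac{\|z\|}M\Big)\Big\}. \tag{11}
$$
Each entry of the maximum becomes convex after adding $\|z\|^2$. Hence $\varphi_0+\|\cdot\|^2/4$ is convex, and we take $\epsilon=1/2$. Also $\varphi_0(z)=a_1^2/4$ for $\|z\|\ge M$.

Let the $y_k$ be independent, with $|y_k|$ uniform on $[a_k/(4d),a_k/(2d)]$. Give $y_k$ the sign of $v_k$, taken positive if $v_k=0$.

*Information.* Almost everywhere, $\nabla\varphi_0$ is one quarter of the gradient of an entry that attains the maximum. The $k$-th entry contributes a multiple of $e_k$ of length at most $a_k/2$. The last entry contributes a vector of length at most $a_1^2/(2M)\le a_d/2$.

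Suppose that the $k$-th entry attains the maximum at $z-y$. For each $i<k$, we then have $\psi((z_i-y_i)/a_i)\le a_k^2/a_i^2$. If $a_i>a_k$, this forces $|z_i-y_i|\le a_k^2/a_i$, which has probability at most $8d\,a_k^2/a_i^2$. If $a_i=a_k$, the same probability bound is trivial. By independence and (6), for every $z$,
$$
\begin{aligned}
\mathbb E_y\|\Lambda^{-1/2}\nabla\varphi_0(z-y)\|^2
&\le\sum_{k=1}^d\frac{a_k^2}{4\lambda_k}\prod_{i<k}\frac{8d\,a_k^2}{a_i^2}+\frac{a_1^4}{4M^2\lambda_d}\\
&=\frac{\theta^2}4\sum_{k=1}^d(8d)^{k-1}+\frac{a_1^4}{4M^2\lambda_d}.
\end{aligned}
$$
The first term is at most $1/32$. Choose $M$ so large that the second is at most $1/8$. The first condition in (9) then holds.

*Location of the minimizer.* We have $\varphi_0(0)=0$ and
$$
\varphi_0(u)\ge\tfrac12\max_ka_k|u_k|-\|u\|^2/4 .
$$
Since $\sum_k|y_k|/a_k\le1/2$, we also have $|y^Tu|\le\frac12\max_ka_k|u_k|$. Therefore
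$$
\|y+u\|^2/2+\varphi_0(u)\ge\|y\|^2/2+\|u\|^2/4\qquad\text{for all }u. \tag{12}
$$

For the convolution, use a product of rescaled copies of a fixed smooth density on $[-1,1]$. In coordinate $i$, use the scale $\eta a_d^2/a_i$, where $\eta=1/(256d^3)$. Because $|\partial_i\varphi_0|\le a_i/2$, we get $|\varphi-\varphi_0|\le d\eta a_d^2/2$. Then (12) gives
$$
\|\zeta(y)-y\|\le2\sqrt{d\eta}\,a_d=\frac{a_d}{8d}.
$$
Consequently,
$$
v^T\zeta(y)\ge\frac1{4d}\sum_k|v_k|a_k-\frac{\|v\|a_d}{8d}\ge\frac1{8d}\sum_k|v_k|a_k\ge\frac\theta{8d}\sqrt{w^T\Omega^\sharp w}.
$$
Lemma A.3 proves part (a) with $c_d=\theta/(9d)$.

*Verification of (5).* Placing one derivative on $\varphi_0$ and one on the density gives $|\partial_i\partial_j\varphi|\le C_da_ia_j/a_d^2$. By Lemma A.1,
$$
\nabla^2\varphi\preceq C_d\operatorname{diag}(\lambda_i^\sharp/\lambda_d^\sharp)\preceq C_d\Lambda/\lambda_d .
$$
Since $P^{-T}\Lambda P^{-1}=\Sigma^\star$, this is the upper bound in (5). For the lower bound, the perturbation of the Hessian is at least $-B^\star/2$. For large $n$, we have $B^\star/2\preceq\frac23\nabla^2F$ on its support.

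**Part (b).** Let $R=d\sqrt{\lambda_d}/13$ and $\epsilon=1/(2d)$, and define
$$
\varphi_0(z)=-\frac{\big(R-(1-\epsilon)\|z\|\big)_+^2}{2(1-\epsilon)}.
$$
The function $\varphi_0+(1-\epsilon)\|\cdot\|^2/2$ is radial, with radial derivative $\max\{R,(1-\epsilon)\|z\|\}$, so it is convex. Its subdifferential at $0$ is the ball of radius $R$. For $\|y\|=R$, the $\epsilon$-strongly convex function $\|z\|^2/2+\varphi_0(z-y)$ is therefore minimized at $y$.

For $z\notin\{0,y\}$, put $\hat z=z/\|z\|$. Then
$$
\|\nabla\varphi_0(z-y)\|\le(R-\|z-y\|)_++\epsilon R\le\frac{(2z^Ty-\|z\|^2)_+}R+\epsilon R\le\frac{(\hat z^Ty)^2}R+\epsilon R .
$$
At $z=0$, the gradient has norm $\epsilon R$.

If $y$ is uniform on the sphere of radius $R$, then $\mathbb E(\hat z^Ty)^4\le3R^4/d^2$. Hence $\mathbb E\|\nabla\varphi_0(z-y)\|^2\le7R^2/d^2$. By the Paley–Zygmund inequality, the event $|v^Ty|\ge R\|v\|/(2\sqrt d)$ has probability at least $3/16$. Condition $y$ on this event. Then
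$$
\mathbb E_y\|\Lambda^{-1/2}\nabla\varphi_0(z-y)\|^2\le\frac{38R^2}{d^2\lambda_d}\le\frac14,\qquad|v^Ty|\ge\frac{\sqrt{d\lambda_d}\,\|v\|}{26}.
$$
As the support of the smoothing density shrinks to the origin, $\zeta(y)\to y$ uniformly, by strong convexity. For a sufficiently small support, (9) holds with $\ell=\sqrt{d\lambda_d}\|v\|/27$. Finally, $\|v\|^2=w^T(B^\star)^{-1}w$. ∎

### C.3 Proof of Corollary 4.4

Take $\Sigma^\star=I$ and $B^\star=ww^T+\kappa^{-1}(I-ww^T)$. Then $w^T\Omega^\star w=1$ and $w^T\Omega^\sharp w=\kappa^{1-1/d}$. If the procedure were honest, Theorem 4.3(a) would force its limit law to put mass at least $1/2$ on $[c_d\kappa^{(1-1/d)/2},\infty)$ for every $\kappa\ge1$. This is impossible for a finite random variable. ∎

### C.4 Proof of Lemma 4.6

We prove by induction on $k$ that
$$
|\Phi(u,s)-\Phi(u,0)|\le4d\,\delta_k\qquad\text{on }\mathcal D_k:=[-1,1]^{k-1}\times[-2,2]^{d-k+1}. \tag{13}
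$$
A convex function on $[-2,2]$ with oscillation at most $K$ is $K$-Lipschitz on $[-1,1]$. So (13) at level $k$ has the following consequence.

$(\ast_k)$ For every $j\ge k$, the function $\Phi$ is $8d\delta_k$-Lipschitz in $t_j$ on $\mathcal D_k\cap\{|t_j|\le1\}$.

Assume (13) at all levels $i<k$, which is vacuous for $k=1$. Given $(u,s)\in\mathcal D_k$, round $u$ to a point $u'\in\Gamma_k$, one coordinate at a time. Applying $(\ast_i)$ to coordinate $i$ gives
$$
|\Phi(u,s)-\Phi(u',s)|\le\sum_{i<k}8d\delta_i\cdot\frac{c\delta_k}{\delta_i}\le\frac{\delta_k}{25}. \tag{14}
$$
By (14) and the first line of (7), $\Phi(u,s)-\Phi(u,0)\le4d\delta_k$ at the vertices $s\in\{-2,2\}^{d-k+1}$. Convexity extends this bound to the whole cube. Convexity also gives
$$
\Phi(u,s)-\Phi(u,0)\ge\Phi(u,0)-\Phi(u,-s)\ge-4d\delta_k .
$$
This proves (13).

Now let $t=(u,s)\in[-1,1]^d$ satisfy $|t_k|=1$. By $(\ast_k)$, rounding $s$ to a point of $S_k$ changes $\Phi(u,s)$ by at most $8d^2c\,\delta_k=\delta_k/25$. Combining this with (14) and the second line of (7),
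$$
\Phi(t)-\Phi(u,0)\ge\frac{\delta_k}4-\frac{3\delta_k}{25}>0 .
$$
Thus the minimum of $\Phi$ over $[-1,1]^d$ is attained only in the interior, and it is a global minimum. A minimizer outside the cube would, by convexity, produce one on its boundary. ∎

### C.5 Proof of Theorem 4.7

The algorithm uses at most $n_1+3n/4\le n$ queries for large $n$. We may regard each test as having its own infinite stream of independent samples.

**Part 1: Honesty.** Condition on Steps 1–4, and assume that Step 3 does not return $\mathbb R$. Then $\Phi$ is a fixed convex function. If all the inequalities (7) hold, Lemma 4.6 shows that either output of Step 5 covers every minimizer.

Otherwise, fix one false inequality, so that $\mathbb EZ<0$. A failure to cover requires this particular inequality to be confirmed. We bound the probability of confirmation in two cases.

*Suppose $\operatorname{Var}Z>2V_k$.* The checks in Step 3 give $\hat\lambda_j,\hat\lambda_j^\sharp\in[L^{-2},L^2]$ and $\|\hat P\|\le\sqrt L$. Hence $\sqrt n\|p'-p\|=\tilde O(1)$ and $n/V_k=\tilde O(1)$, and all query points have norm $O(L)$. By Assumption 3.1, the fourth central moment of $Z/\sqrt n$ is $\tilde O(1)$. The sample variance of $\lceil\sqrt n\rceil$ copies of $Z/\sqrt n$ therefore has mean absolute error $\tilde O(n^{-1/4})$. The variance check passes with probability $o(1)$.

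*Suppose $\operatorname{Var}Z\le2V_k$.* Let $a=\Delta_k/(4V_k)$ and $b=4V_k/(q\Delta_k)$. Since $\mathbb EZ<0$, the event (8) implies
$$
\sum_{i\le j}(Z_i-\mathbb EZ)\ge b+aj\operatorname{Var}Z .
$$
As $ab=1/q$, the Dubins–Savage inequality shows that this occurs for some $j$ with probability at most $q$.

This proves honesty.

**Part 2: The initial estimates.** Fix a regular problem. The difference quotients in Step 2 have bias and stochastic error of order $n^{-1/4}$, so $\|B-B^\star\|=O_p(n^{-1/4})$. Also $\hat\Sigma\xrightarrow p\Sigma^\star$. By Lemma A.2,
$$
\hat x-x^\star=-B^{-1}\big(\bar g-\nabla F(\tilde x)\big)+o_p(n^{-1/2}),
$$
and thus $\sqrt n(\hat x-x^\star)\xrightarrow d\mathcal N(0,4\Omega^\star)$.

It follows that Step 3 passes with probability tending to one. The $\delta_k$ converge in probability to positive constants, and the number of inequalities is $O_p(1)$.

Put $\vartheta=\sqrt n\hat P^{-1}(x^\star-\hat x)$. Since $\hat P\operatorname{diag}(\hat\lambda_j)\hat P^T=B^{-1}\hat\Sigma B^{-1}\xrightarrow p\Omega^\star$, we have $\sum_j\vartheta_j^2/\hat\lambda_j\xrightarrow d4\chi_d^2$. The event
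$$
\mathcal A=\Big\{\sum_j\vartheta_j^2/\hat\lambda_j\le8d/q\Big\}
$$
therefore has probability at least $1-q/2-o(1)$.

**Part 3: Margins and variances.** Index $s$ by $j=k,\dots,d$. Taylor expansion at $x^\star$ and $\hat P^TB^\star\hat P\xrightarrow pI$ give, uniformly over the inequalities,
$$
\Phi(u,s)-\Phi(u,0)=\sum_{j\ge k}\Big(\tfrac12\delta_js_j^2-\sqrt{\delta_j}\,s_j\vartheta_j\Big)+o_p(1).
$$
For $j\ge k$, we have $\hat\lambda_j\le\hat\lambda_j^\sharp\le\delta_k/A^2$. On $\mathcal A$, the Cauchy–Schwarz inequality bounds the absolute value of the linear part by
$$
\frac{2\sqrt d\,\delta_k}A\sqrt{\frac{8d}q}\le\frac{\delta_k}{16},
$$
provided $A\ge91d/\sqrt q$. The quadratic part is at most $2d\delta_k$ in the first line of (7), and at least $\delta_k/2$ in the second. On $\mathcal A$, outside an event of probability $o(1)$, every test thus has $\mathbb EZ\ge\Delta_k$.

By continuity of the noise covariance,
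$$
\frac{\operatorname{Var}Z}n=\sum_{j\ge k}\delta_js_j^2\hat\lambda_j+o_p(1)\le4d\,\delta_k\hat\lambda_k+o_p(1).
$$
With probability tending to one, $\operatorname{Var}Z\le V_k$ for every test, and all the variance checks pass.

**Part 4: The budget.** Condition on an outcome of Steps 1–4 for which these mean and variance bounds hold. By Lorden's inequality, a test at level $k$ reaches (8) after at most
$$
\Big(\frac8q+4\Big)\frac{V_k}{\Delta_k^2}+1\le\frac{C_d\,n}{qA^2}\cdot\frac{\hat\lambda_k}{\hat\lambda_k^\sharp}+1
$$
queries in expectation. There are at most $C_d\prod_{i<k}(\hat\lambda_i^\sharp/\hat\lambda_k^\sharp)$ tests at level $k$.

By identity (6), the eigenvalues cancel in the product of the leading term and this count. Including the variance checks, the conditional expected number of queries needed for all tests is at most
$$
\frac{C_d\,n}{qA^2}+O_p(\sqrt n).
$$
If the constant in $A=C_d/q$ is large enough, Markov's inequality shows that the budget $n/4$ is exceeded with probability at most $q/2+o(1)$.

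Hence all inequalities are confirmed with probability at least $1-q-o(1)$. In that case,
$$
\sqrt n\,|C_n|=2\sum_k\sqrt{\delta_k}\,\big|(\hat P^Tw)_k\big|\le2A\sqrt d\,\sqrt{w^T\hat P\operatorname{diag}(\hat\lambda_k^\sharp)\hat P^Tw}.
$$
By Lemma A.1, the matrix under the square root converges in probability to $\Omega^\sharp$. This completes the proof. ∎
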